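\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Note on Rotations and the Polynomial Order of the Zig-Zag Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find, up to constant factors and in every dimension, the total variation rate of the Zig-Zag process on multivariate Student distributions and on posteriors of linear regressions with Student errors and generic design. In particular, an arbitrarily small rotation of two independent Student variables with $\nu$ degrees of freedom lowers the polynomial order from $\nu$ to $\nu/\min\{2,1+\nu\}$.
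\end{abstract}

\section{Introduction}

The Zig-Zag process is a non-reversible piecewise deterministic Markov process designed for Monte Carlo sampling. It was studied on the line in \cite{BR} and defined on $\R^d$ in \cite{BFR}. Its ergodicity, and its exponential ergodicity for light tailed targets, were established in \cite{BRZ}.

On heavy tailed targets the bounded speed of the process rules out exponential convergence \cite{VR2}, which has motivated samplers of unbounded speed \cite{MN,VR2}. For the original process, Vasdekis and Roberts \cite{VR} showed that the polynomial order on the one-dimensional Student distribution with $\nu$ degrees of freedom is $\nu$. This is twice the order of Random Walk Metropolis with finite variance proposals \cite{JR,JT}. In higher dimensions, \cite{ADW} gives polynomial upper bounds in $L^2$ when the refresh rate is bounded away from zero, and \cite{GRW} limits the gain that a lift of the Langevin diffusion can achieve. We know of no matching upper and lower bounds for the Zig-Zag process on a heavy tailed target that is not a product.

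The result of \cite{VR} extends at once to $d$ independent Student coordinates, because the coordinates of the process are then independent. In this note we ask whether the doubled order survives a linear change of variables. One might expect such a change to affect only the constants. This is so for the elliptical Student distribution, where we prove that the order is $\nu$ in every dimension and every coordinate system. For independent components it is false. After almost any linear map, however close to the identity, the order becomes
\[
\frac{\nu}{\min\{2,\;1+(d-1)\nu\}}.
\]
Part of the gain is therefore lost as soon as $d\ge2$, and all of it when $(d-1)\nu\ge1$. The same formula, with the tail index in the numerator, holds for the posterior of a linear regression with Student errors. Our upper and lower bounds agree up to constants, hold from every starting point, and need no refreshment.

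The closest earlier work on orientation is \cite{BKR}. There a Gaussian target is squeezed onto a tilted ridge, and the rescaled motion along the ridge is shown to converge to a diffusion as the width tends to zero. Here the target is fixed, and the orientation changes the exponent of its long time convergence. The ridges also have heavy tailed cross-sections, which produces exponents strictly between the diffusive and the ballistic ones.

Section 2 states a general theorem and its applications to Student targets. Section 3 contains the proofs. Section 4 interprets the exponents and compares them with that of the Langevin diffusion.

\section{Results}

Let $E=\R^d\times\{-1,+1\}^d$, let $U\in C^2(\R^d)$, and let $\pi(x)\propto e^{-U(x)}$ be a probability density. We also write $\pi$ for the corresponding measure. Given continuous refresh rates $\gamma_i:\R^d\to[0,\infty)$, set
\[
\lambda_i(x,\theta)=[\theta_i\partial_iU(x)]^++\gamma_i(x),\qquad i=1,\dots,d.
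\]
The Zig-Zag process $Z_t=(X_t,\Theta_t)$ moves according to $\dot X_t=\Theta_t$, and the $i$th coordinate of $\Theta_t$ switches sign at rate $\lambda_i(Z_t)$. It preserves the product $\mu$ of $\pi$ and the uniform law on $\{-1,+1\}^d$ \cite{BFR}. Its semigroup is denoted by $P_t$.

Throughout, $|\cdot|$ is the maximum norm and $\langle x\rangle=1+|x|$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on the target and the refresh rates, and $A\asymp B$ if $A\lesssim B\lesssim A$. A subscript $z$ allows the constants to depend on the starting point as well.

\begin{definition}
For $z\in E$ let
\[
\TV_z(t)=\sup_B|\PP_z(Z_t\in B)-\mu(B)|,\qquad \Delta(t)=\sup_{0\le f\le1}\Var_\mu(P_tf).
\]
The \emph{polynomial order} of the process is the supremum of those $k$ for which $t^k\TV_z(t)$ is bounded in $t$ for every $z$.
\end{definition}

Our first assumption provides a local length scale $\ell(x)$, which plays the role of the mean free path between switches. Let $\Sigma=\{-1,0,1\}^d\setminus\{0\}$.

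\begin{assumption}\label{as:local}
There is a Lipschitz function $\ell$ on $\R^d$, with $\inf\ell>0$, such that
\begin{enumerate}
\item[(a)] $|\nabla U|+\sum_i\gamma_i\lesssim1/\ell$ and $|\nabla^2U|\lesssim1/\ell^2$;
\item[(b)] for all $\epsilon>0$ and $\sigma\in\Sigma$,
\[
\inf_{x\in\R^d}\ \sup_{0\le s\le\epsilon}|U(x+s\ell(x)\sigma)-U(x)|>0.
\]
\end{enumerate}
\end{assumption}

The second assumption involves only $\pi$ and $\ell$. It expresses that a reversible diffusion with diffusivity $\ell$ needs time $w(R)$ to return from distance $R$.

\begin{assumption}\label{as:global}
There are $\kappa>0$ and $w:[1,\infty)\to[1,\infty)$ with
\begin{equation}\label{eq:w}
w(1)=1,\qquad a\,w(R)\le w(aR)\le a^2w(R)\quad(a,R\ge1),
\end{equation}
such that, for all $R\ge1$ and $g\in C^1(\R^d)$,
\begin{enumerate}
\item[(a)] $\pi(|x|\ge R)\asymp R^{-\kappa}$;
\item[(b)] $\displaystyle\int_{R\le|x|\le2R}\ell\,d\pi\lesssim R^{2-\kappa}/w(R)$;
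\item[(c)] $\displaystyle\inf_{c\in\R}\int\frac{|g-c|^2}{w(\langle x\rangle)}\,d\pi\lesssim\int\ell\,|\nabla g|^2\,d\pi$.
\end{enumerate}
\end{assumption}

By \eqref{eq:w}, $w$ is an increasing bijection of $[1,\infty)$. Its inverse $R_t=w^{-1}(t)$ satisfies $R_t\le t$ and $R_{at}\le aR_t$ for $a\ge1$.

\begin{theorem}[Exact rate of convergence]\label{thm:general}
Under Assumptions \ref{as:local} and \ref{as:global}, for every $z\in E$ and all $t\ge1$,
\[
\TV_z(t)\asymp_zR_t^{-\kappa},\qquad \Delta(t)\asymp R_t^{-\kappa}.
\]
\end{theorem}

Our main application is to the densities
\begin{equation}\label{eq:reg}
\pi(x)\propto\prod_{j=1}^n\Big(1+\frac{(a_j\cdot x-b_j)^2}{\nu}\Big)^{-(\nu+1)/2},
\end{equation}
where $\nu>0$, $n\ge d$, $a_j\in\R^d$ and $b_j\in\R$. For $n=d$ these are the affine images of $d$ independent Student variables. In general, \eqref{eq:reg} is the posterior of a linear regression with Student errors and a flat prior.

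\begin{assumption}\label{as:design}
Any $d$ of the vectors $a_j$ are linearly independent, and $a_j\cdot\sigma\ne0$ for all $j$ and all $\sigma\in\Sigma$.
\end{assumption}

\begin{remark}
Assumption \ref{as:design} holds on an open set of designs of full Lebesgue measure. Its second part is the condition in \cite[Assumption 3.1]{BKR}, applied to each factor of \eqref{eq:reg}.
\end{remark}

\begin{theorem}[Student regression]\label{thm:reg}
Let $\pi$ be given by \eqref{eq:reg} and let Assumption \ref{as:design} hold. Suppose that $\gamma_i(x)\lesssim1/(1+\min_j|a_j\cdot x-b_j|)$ for all $i$, as is the case without refreshment. Put
\[
\kappa=\nu+(n-d)(1+\nu),\qquad m=(d-1)\nu.
\]
Then, for every $z\in E$ and all $t\ge2$,
\[
\TV_z(t)\asymp_z\Delta(t)\asymp
\begin{cases}
t^{-\kappa/(1+m)},&m<1,\\
(t\log t)^{-\kappa/2},&m=1,\\
t^{-\kappa/2},&m>1.
\end{cases}
\]
\end{theorem}

In the plane this gives a discontinuity in the angle of rotation.

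\begin{corollary}\label{cor:rot}
Let $\pi$ be the law of two independent Student variables with $\nu$ degrees of freedom, rotated through an angle $\alpha$, and let $\gamma_1=\gamma_2=0$. If $\alpha$ is a multiple of $90^\circ$, the polynomial order is $\nu$. If $\alpha$ is not a multiple of $45^\circ$, it is $\nu/\min\{2,1+\nu\}$.
\end{corollary}

Nothing of this kind happens for the elliptical Student distribution.

\begin{theorem}[Multivariate Student distribution]\label{thm:ell}
Let $\nu>0$, let $A$ be a symmetric positive definite $d\times d$ matrix, and let $\pi(x)\propto(1+x^{\top}Ax/\nu)^{-(\nu+d)/2}$. Suppose that $\gamma_i(x)\lesssim1/\langle x\rangle$ for all $i$. Then $\TV_z(t)\asymp_z\Delta(t)\asymp t^{-\nu}$ for every $z\in E$ and all $t\ge1$.
\end{theorem}

\begin{remark}
The case $d=1$ includes ergodicity at the endpoint order $\nu$, which was left open in \cite{VR}. For the Cauchy distribution it also gives $\Delta(t)\asymp1/t$, as conjectured from simulations in \cite[Section 6.3]{GRW}.
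\end{remark}

\section{Proofs}

Let $F_i$ change the sign of $\theta_i$. The generator of the process is
\[
\mathcal Lf=\theta\cdot\nabla f+\mathcal Jf,\qquad \mathcal Jf=\sum_i\lambda_i\,(f\circ F_i-f).
\]
Under Assumption \ref{as:local}, $\nabla U$ and the rates are bounded. Free transport is then a strongly continuous group on $L^2(\mu)$, with $C_c^\infty$ as a core, and $\mathcal J$ is a bounded perturbation of its generator. For $f\in L^2(\mu)$, the function $f_t=P_tf$ solves $(\partial_t-\theta\cdot\nabla)f_t=\mathcal Jf_t$ in the sense of distributions.

Integration by parts on the core gives two standard facts (see for example \cite{ADW,AL}). First, the adjoint $P_t^*$ is $P_t$ conjugated by the map $\theta\mapsto-\theta$. Equivalently, the law of the stationary process is unchanged if time and all velocities are reversed. Secondly, $-\langle\mathcal Lf,f\rangle_\mu=\frac14\int\Gamma(f)\,d\mu$, where
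\[
\Gamma(f)=\sum_i(|\partial_iU|+2\gamma_i)(f\circ F_i-f)^2.
\]
Consequently, for all $f\in L^2(\mu)$,
\begin{equation}\label{eq:energy}
\int_0^\infty\!\!\int\Gamma(P_tf)\,d\mu\,dt\le2\Var_\mu(f).
\end{equation}

We shall show that \eqref{eq:energy} controls the Dirichlet form in Assumption \ref{as:global}(c), and deduce both bounds of Theorem \ref{thm:general} from this. Our first lemma transfers such $L^2$ estimates to a deterministic starting point. That switches in different coordinates produce absolute continuity is an idea from \cite{BRZ}. Here we need a bound on the density that is uniform in time.

\begin{lemma}\label{lem:warm}
Suppose that $\lambda_i\le\Lambda$ for all $i$. For $z=(x,\theta)$ and $t>0$ we can write $\PP_z(Z_t\in\cdot)=h_t\mu+\xi_t$, where $\xi_t$ is a non-negative measure,
\[
0\le h_t\le\frac{\Lambda^d}{\pi(x)},\qquad
\xi_t(E)\le\frac{C(d,\Lambda)}{t\,\pi(x)}\,\pi\{y:|y-x|\ge t/2-1\}.
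\]
\end{lemma}

\begin{proof}
For $I\subset\{1,\dots,d\}$, let $G_I$ be the event that $I$ is the set of coordinates that switch at least once in $[0,t]$. On this event $X_t$ lies in
\[
H_I(x,\theta)=\{y:y_i=x_i+t\theta_i\text{ for }i\notin I\}.
\]
Let $dy_I$ be Lebesgue measure on this plane, or the unit mass if $I=\emptyset$. We first claim that, for $g\ge0$ and any velocity $\eta$,
\begin{equation}\label{eq:plain}
\EE_{x,\theta}[g(X_t);G_I,\Theta_t=\eta]\le(\Lambda/2)^{|I|}\int_{H_I(x,\theta)}g\,dy_I.
\end{equation}

Take bounded intervals $B_i$, $i\in I$, and put $Y^i_s=X^i_s+(t-s)\eta_i$. Let $N^i_s$ count the switches of coordinate $i$ from $-\eta_i$ to $\eta_i$ that occur by time $s$ while $Y^i\in B_i$. The path $Y^i$ is monotone, and has speed $2$ whenever $\Theta^i=-\eta_i$. Hence the compensator $K^i$ of $N^i$ never exceeds $k_i=\Lambda\,\mathrm{Leb}(B_i)/2$. The martingales $M^i=k_i+N^i-K^i\ge N^i$ have finite variation, moments of all orders, and no common jumps. Their product is therefore a martingale, and
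\[
\EE_{x,\theta}\prod_{i\in I}N^i_t\le\prod_{i\in I}k_i.
\]
If $G_I$ occurs, $\Theta_t=\eta$ and $X^i_t\in B_i$, then $N^i$ counts the last switch of coordinate $i$. This proves \eqref{eq:plain} for indicators of boxes, and hence in general.

We may assume that $\eta_i=\theta_i$ for $i\notin I$, since otherwise the event in \eqref{eq:plain} is empty. Then $x\in H_I(y,-\eta)$ if and only if $y\in H_I(x,\theta)$. For non-negative $g,\psi\in C_c(\R^d)$, time reversal, \eqref{eq:plain} and Fubini's theorem give
\begin{align*}
\int\psi(x)\pi(x)\,\EE_{x,\theta}[g(X_t);G_I,\Theta_t=\eta]\,dx
&=\int g(y)\pi(y)\,\EE_{y,-\eta}[\psi(X_t);G_I,\Theta_t=-\theta]\,dy\\
&\le(\Lambda/2)^{|I|}\int\psi(x)\int_{H_I(x,\theta)}g\pi\,dy_I\,dx.
\end{align*}
The expectation on the left is continuous in $x$. Indeed, it is a uniformly convergent series of integrals over the switching times, and the rates are continuous. So for every $x$,
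\begin{equation}\label{eq:weighted}
\EE_{x,\theta}[g(X_t);G_I,\Theta_t=\eta]\le\frac{(\Lambda/2)^{|I|}}{\pi(x)}\int_{H_I(x,\theta)}g\pi\,dy_I.
\end{equation}

Let $h_t\mu$ be the contribution of $I=\{1,\dots,d\}$ to the law of $Z_t$, and let $\xi_t$ be the rest. The bound on $h_t$ is \eqref{eq:weighted}. For any other $I$, the point $X_t$ lies on a face of the cube $\{|y-x|\le t\}$. Thicken this face by one unit in each coordinate outside $I$. As $|\partial_iU|\le\Lambda$, \eqref{eq:weighted} yields
\[
\xi_t(E)\le\frac{C(d,\Lambda)}{\pi(x)}\,\pi\{y:t-1\le|y-x|\le t+1\}.
\]
Finally, $\xi_t(E)$ is the probability that some coordinate has not switched by time $t$, so it is non-increasing. Averaging the last bound over $[t/2,t]$ completes the proof.
\end{proof}

The next lemma is a space-time Poincar\'e inequality, of the kind used in \cite{AAMN} and, for the Zig-Zag process with refreshment, in \cite{LW}. Carrying information along trajectories from the region where the rates are positive is the geometric control method of \cite{DHHM,HKL}. The perturbation of switching times follows \cite{BRZ}.

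Let $\Omega=(0,1)\times(-3,3)^d$, $\Omega'=(0,1)\times(-1,1)^d$ and $T_\theta=\partial_t-\theta\cdot\nabla$.

\begin{lemma}\label{lem:local}
Let $\mathcal W$ be a compact subset of $C^1([-3,3]^d)$. Suppose that no member of $\mathcal W$ is constant on a segment of positive length with direction in $\Sigma$. Then there is a constant $C$ such that, for all $W\in\mathcal W$ and all families $f=(f^\theta)_{\theta\in\{-1,+1\}^d}$ with $f^\theta,T_\theta f^\theta\in L^2(\Omega)$,
\[
\inf_{c\in\R}\sum_\theta\int_{\Omega'}|f^\theta-c|^2
\le C\sum_\theta\int_\Omega\Big(|T_\theta f^\theta|^2+\sum_i|\partial_iW|\,|f^\theta-f^{F_i\theta}|^2\Big).
\]
\end{lemma}

\begin{proof}
Fix $W\in\mathcal W$ and let
\[
N_\delta(f)^2=\sum_\theta\int_\Omega\Big(|T_\theta f^\theta|^2+\sum_i\mathbf 1_{\{|\partial_iW|>\delta\}}|f^\theta-f^{F_i\theta}|^2\Big).
\]
Call a quantity \emph{controlled} if it is at most $CN_\delta(f)$ for some $C,\delta>0$ independent of $f$. It suffices to control the distance in $L^2(\Omega')$ from $f$ to the constants. Indeed, $\mathbf 1_{\{|\partial_iW|>\delta\}}\le2|\partial_iW'|/\delta$ for all $W'$ in a $C^1$ neighbourhood of $W$, and finitely many such neighbourhoods cover $\mathcal W$.

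Since $\Omega$ is convex, integration along lines gives
\begin{equation}\label{eq:transport}
\|f^\theta(\cdot+s(1,-\theta))-f^\theta\|_{L^2(O)}\le|s|\,\|T_\theta f^\theta\|_{L^2(\Omega)}
\end{equation}
whenever $O$ and $O+s(1,-\theta)$ are open subsets of $\Omega$.

Let $B_\epsilon$ be the open ball of radius $\epsilon$ about the origin in $\R^{1+d}$. For $p\in\Omega$, let $V(p,\theta)$ be the set of $v\in\R^{1+d}$ for which
\[
\sup_{|s|\le\epsilon}\|f^\theta(p+sv+\cdot)-f^\theta(p+\cdot)\|_{L^2(B_\epsilon)}
\]
is controlled for some $\epsilon>0$. By the triangle inequality, after shrinking $\epsilon$, this is a linear subspace. For the same reason, $V(p,\theta)=V(p',\theta')$ if $\|f^\theta(p+\cdot)-f^{\theta'}(p'+\cdot)\|_{L^2(B_\epsilon)}$ is controlled for some $\epsilon$. Using \eqref{eq:transport} and the continuity of $\nabla W$, we obtain:
\begin{enumerate}
\item[(i)] $V(p,\theta)$ contains $(1,-\theta)$, and is unchanged when $p$ moves in that direction;
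\item[(ii)] $V(p,\theta)=V(p,F_i\theta)$ if $\partial_iW\ne0$ at $p$.
\end{enumerate}

We claim that $V(p,\theta)=\R^{1+d}$. Consider polygonal paths in $\Omega$ that start from $p$ and move in direction $(1,-\eta)$, where initially $\eta=\theta$. We require that all segments have positive length, that at each corner a single coordinate $i$ of $\eta$ switches, that $\partial_iW\ne0$ at that corner, and that no coordinate switches twice. Choose such a path for which the set $I$ of switched coordinates is as large as possible. By (i) and (ii), $V(p,\theta)$ contains every direction taken by the path. So it contains $(1,-\theta)$ and $(0,e_i)$ for $i\in I$, where $e_i$ is the $i$th basis vector.

Suppose that $I\ne\{1,\dots,d\}$. Define $\sigma\in\Sigma$ by $\sigma_i=0$ for $i\in I$ and $\sigma_i=\theta_i$ otherwise. Delay every corner by $s/2$ and the end of the path by $s$. For small $s>0$ the new path still meets the requirements, and its spatial endpoint has moved from $y$, say, to $y-s\sigma$. By hypothesis, $\sigma\cdot\nabla W(y-s\sigma)\ne0$ for some such $s$. Then $\partial_jW(y-s\sigma)\ne0$ for some $j\notin I$. Switching $j$ there and adding a short segment contradicts the choice of $I$. This proves the claim.

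Composing translations along the $1+d$ axes, we find $\epsilon>0$ for which
\[
\sup_{|v|\le2\epsilon}\|f^\theta(\cdot+v)-f^\theta\|_{L^2(p+B_\epsilon)}
\]
is controlled. Squaring and integrating over $v$ shows that the distance in $L^2(p+B_\epsilon)$ from $f^\theta$ to its mean is controlled. Cover the compact connected set $K=[\frac14,\frac34]\times[-2,2]^d$ by finitely many of these balls, centred in $K$. The means on two overlapping balls differ by a controlled amount. Hence $\|f^\theta-c_\theta\|_{L^2(K)}$ is controlled for suitable constants $c_\theta$.

Since $e_i\in\Sigma$, the set $K\cap\{|\partial_iW|>\delta\}$ has positive measure for small $\delta$. So $|c_\theta-c_{F_i\theta}|$ is controlled, and we may take all the $c_\theta$ equal. Finally, \eqref{eq:transport} with $s=\pm\frac14$ extends the bound from $K$ to $\Omega'$.
\end{proof}

\begin{proposition}\label{prop:key}
Under Assumption \ref{as:local} there is a linear map $S:L^2(\mu)\to C^\infty(\R^d)$ such that the functional
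\[
\mathcal H(f)=\int\frac{|f-Sf|^2}{\ell}\,d\mu+\int\ell\,|\nabla Sf|^2\,d\pi
\]
satisfies $\int_0^\infty\mathcal H(P_tf)\,dt\lesssim\Var_\mu(f)$ for all $f\in L^2(\mu)$.
\end{proposition}

\begin{proof}
Multiplying $\ell$ by a constant, we may assume that its Lipschitz constant is at most $1/6$. Choose a maximal family of disjoint cubes $x_k+\frac1{10}\ell_k[-1,1]^d$, where $\ell_k=\ell(x_k)$. Put
\[
Q_k=x_k+\ell_k(-1,1)^d,\qquad Q_k^*=x_k+\ell_k(-3,3)^d.
\]
On $Q_k^*$ we have $\ell_k/2\le\ell\le3\ell_k/2$, and hence $\pi\asymp\pi(x_k)$. Comparing volumes shows that the $Q_k^*$ have bounded overlap. By maximality, the cubes $x_k+\frac12\ell_k(-1,1)^d$ cover $\R^d$. So there is a smooth partition of unity $(\chi_k)$ with $\chi_k$ supported in $Q_k$ and $|\nabla\chi_k|\lesssim1/\ell_k$.

Integrals over a cube with respect to $\mu$ will include all velocities. Let $c_k(f)$ be the $\mu$-mean of $f$ over $Q_k$, and set $Sf=\sum_kc_k(f)\chi_k$. Then
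\[
f-Sf=\sum_k(f-c_k(f))\chi_k,\qquad \nabla Sf=\sum_k(c_k(f)-f)\nabla\chi_k,
\]
and therefore
\begin{equation}\label{eq:H}
\mathcal H(f)\lesssim\sum_k\frac1{\ell_k}\int_{Q_k}|f-c_k(f)|^2\,d\mu.
\end{equation}

By Assumption \ref{as:local}(a), the functions $W_k(y)=U(x_k+\ell_ky)-U(x_k)$ are bounded in $C^2([-3,3]^d)$. Their closure $\mathcal W$ in $C^1$ is thus compact. By Assumption \ref{as:local}(b), on any fixed segment with direction in $\Sigma$ the oscillation of $W_k$ is bounded below uniformly in $k$. So Lemma \ref{lem:local} applies to $\mathcal W$.

Write $f_t=P_tf$. For an integer $j\ge0$, apply the lemma to $W_k$ and to
\[
f^\theta(s,y)=f_{(j+s)\ell_k}(x_k+\ell_ky,\theta).
\]
Here $\partial_iW_k=\ell_k\partial_iU$. Also $|T_\theta f^\theta|^2=\ell_k^2|\mathcal Jf_t|^2\lesssim\ell_k\Gamma(f_t)$, by the Cauchy--Schwarz inequality and $\lambda_i\lesssim1/\ell_k$. At each time, $c_k(f_t)$ is the best constant approximation to $f_t$ on $Q_k$. We obtain
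\[
\int_{j\ell_k}^{(j+1)\ell_k}\frac1{\ell_k}\int_{Q_k}|f_t-c_k(f_t)|^2\,d\mu\,dt
\lesssim\int_{j\ell_k}^{(j+1)\ell_k}\!\!\int_{Q_k^*}\Gamma(f_t)\,d\mu\,dt.
\]
Sum over $j$ and $k$, and use \eqref{eq:H} and \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Upper bounds.} We use the truncation familiar from weak Poincar\'e inequalities \cite{RW}. Let
\[
\mathcal V(f)=\inf_c\int\frac{|f-c|^2}{w(\langle x\rangle)}\,d\mu.
\]
Since $\ell\lesssim\langle x\rangle\le w(\langle x\rangle)$, Assumption \ref{as:global}(c) applied to $Sf$ gives $\mathcal V(f)\lesssim\mathcal H(f)$.

Let $0\le f\le1$ and $v(t)=\Var_\mu(P_tf)$, a non-increasing function. The optimal constant in $\mathcal V(P_tf)$ lies in $[0,1]$. Hence, for $R\ge1$,
\[
v(t)\le w(2R)\,\mathcal V(P_tf)+\pi(|x|\ge R).
\]
Average over $t\in[s,2s]$ and apply Proposition \ref{prop:key} to $P_sf$. This gives
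\[
v(2s)\le C\Big(\frac{w(R)}s\,v(s)+R^{-\kappa}\Big).
\]
Fix $\epsilon\in(0,1)$ with $2^\kappa C\epsilon\le\frac12$. For $s\ge w(1/\epsilon)$ take $R=\epsilon R_s$, so that $w(R)\le\epsilon s$. The function $\beta(s)=R_s^\kappa v(s)$ then satisfies
\[
\beta(2s)\le\tfrac12\beta(s)+2^\kappa C\epsilon^{-\kappa}.
\]
As $v\le1$, it follows that $\beta$ is bounded uniformly in $f$. Thus $\Delta(t)\lesssim R_t^{-\kappa}$.

Now take $h_t$ and $\xi_t$ from Lemma \ref{lem:warm}. For any measurable $B\subset E$,
\[
|\langle h_t,P_{2t}\mathbf 1_B-\mu(B)\rangle_\mu|
=|\langle P_t^*h_t-\mu(h_t),P_t\mathbf 1_B-\mu(B)\rangle_\mu|
\le\|h_t\|_\infty\Delta(t),
\]
because $P_t^*$ is $P_t$ conjugated by velocity reversal. By Assumption \ref{as:global}(a), $\xi_t(E)\lesssim_zt^{-1-\kappa}$ for $t\ge1$. The Markov property at time $t$ gives
\begin{equation}\label{eq:tvdelta}
\TV_z(3t)\lesssim_z\Delta(t)+t^{-1-\kappa}.
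\end{equation}
Since $R_t\le t$ and $R_{3t}\le3R_t$, we conclude that $\TV_z(t)\lesssim_zR_t^{-\kappa}$.

\emph{Lower bounds.} For $R\ge2$, choose a smooth $\phi:\R^d\to[0,1]$ that vanishes on $\{|x|\le R\}$, equals $1$ on $\{|x|\ge2R\}$, and has $|\nabla\phi|\lesssim1/R$. Then $\mathcal L^*\phi=-\theta\cdot\nabla\phi$, which is orthogonal to every function of $x$ alone. For $T\ge0$ we therefore have
\begin{align*}
\PP_\mu(|X_0|\le R,\,|X_T|\ge2R)
&\le\EE_\mu|\phi(X_T)-\phi(X_0)|^2=2\langle\phi-P_T\phi,\phi\rangle_\mu\\
&=2\int_0^T\langle P_s\phi-SP_s\phi,\;\theta\cdot\nabla\phi\rangle_\mu\,ds\\
&\lesssim\Big(\int_0^T\mathcal H(P_s\phi)\,ds\Big)^{1/2}\Big(T\int\ell\,|\nabla\phi|^2\,d\pi\Big)^{1/2}\\
&\lesssim R^{-\kappa}\,(T/w(R))^{1/2}.
\end{align*}
The last step uses Proposition \ref{prop:key}, the bound $\Var_\mu(\phi)\lesssim R^{-\kappa}$, and Assumption \ref{as:global}(b).

Let $z=(x,\theta)$ and $R\ge2\langle x\rangle$. Started from $z$, the position stays in $[-R,R]^d$ until time $R/2$. Applying Lemma \ref{lem:warm} and the Markov property at that time, we get
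\[
\PP_z(|X_t|\ge2R)\lesssim_zR^{-\kappa}\big((t/w(R))^{1/2}+R^{-1}\big).
\]
For $t\le R/2$ the left side is zero, so this holds for all $t$. Take $R=MR_t$ with $M\ge2\langle x\rangle$. By \eqref{eq:w}, the bracket is at most $2M^{-1/2}$. For a large $M$ depending on $z$, the probability is therefore at most $\frac12\pi(|y|\ge2R)$. Hence $\TV_z(t)\gtrsim_zR_t^{-\kappa}$.

Finally, \eqref{eq:tvdelta} for one fixed $z$ gives $\Delta(t)\gtrsim R_t^{-\kappa}$ for large $t$. By monotonicity this holds for all $t\ge1$.
\end{proof}

To apply Theorem \ref{thm:general} we need weighted Poincar\'e inequalities. We assemble them from inequalities on boxes, using a discrete form of Hardy's inequality.

\begin{lemma}\label{lem:chain}
Let $\rho$ be a measure and $\kappa>0$. Let $D_0,D_1,\dots$ be a finite or infinite sequence of sets with $\rho(D_k)\asymp2^{-k\kappa}$ and $\rho(D_k\cap D_{k+1})\asymp2^{-k\kappa}$. Let $g_k$ be the $\rho$-mean of $g$ over $D_k$, and let $\varepsilon_k=\int_{D_k}|g-g_k|^2d\rho$. For any positive non-decreasing sequence $(\omega_k)$,
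\[
\sum_k\frac1{\omega_k}\int_{D_k}|g-g_0|^2\,d\rho\lesssim\sum_k\frac{\varepsilon_k}{\omega_k}.
\]
\end{lemma}

\begin{proof}
Integrating over $D_j\cap D_{j+1}$ gives $|g_{j+1}-g_j|^2\lesssim2^{j\kappa}(\varepsilon_j+\varepsilon_{j+1})$. By the Cauchy--Schwarz inequality, $|g_k-g_0|^2\lesssim2^{k\kappa/2}\sum_{j\le k}2^{j\kappa/2}\varepsilon_j$. Hence
\[
\int_{D_k}|g-g_0|^2\,d\rho\lesssim\sum_{j\le k}2^{-(k-j)\kappa/2}\varepsilon_j.
\]
Divide by $\omega_k\ge\omega_j$ and sum over $k$.
\end{proof}

We next treat a model for \eqref{eq:reg} on one orthant. For $q\ge0$ and $u\in[1,\infty)^d$ let
\begin{gather*}
\rho_{d,q}(du)=|u|^{-q}\prod_{j=1}^du_j^{-1-\nu}\,du,\qquad \ell_d(u)=\min_ju_j,\\
L_d(R)=1+\int_1^Rs^{-(d-1)\nu}\,ds,\qquad w_d(R)=\frac{R^2}{L_d(R)}.
\end{gather*}
The function $L_d$ is non-decreasing and $L_d(R)/R$ is non-increasing, so $w_d$ satisfies \eqref{eq:w}. Also $w_{d-1}\le w_d$.

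For $R=2^k$, $k\ge0$, let $D_k=[R,4R]\times[1,4R]^{d-1}$. These boxes and their images under permutations of the coordinates cover $[1,\infty)^d$ with bounded overlap. If $d\ge2$ and $u=(y,v)\in D_k$, then
\begin{equation}\label{eq:product}
\rho_{d,q}(du)\asymp R^{-1-\nu-q}\,dy\,\rho_{d-1,0}(dv),\qquad \ell_d(u)\asymp\ell_{d-1}(v).
\end{equation}
The measure $\rho_{d-1,0}$ is finite, and $\rho_{d-1,0}(\ell_{d-1}>s)\asymp s^{-(d-1)\nu}$ for $s\ge1$. It follows that
\begin{equation}\label{eq:mass}
\begin{gathered}
\rho_{d,q}(D_k)\asymp\rho_{d,q}(D_k\cap D_{k+1})\asymp R^{-\nu-q},\\
\int_{D_k}\ell_d\,d\rho_{d,q}\lesssim R^{-\nu-q}L_d(R).
\end{gathered}
\end{equation}
These estimates also hold for $d=1$, where $L_1(R)=R$.

\begin{lemma}\label{lem:ridge}
Let $N\ge4$ be a power of $2$, let $g\in C^1([1,N]^d)$, and let $g_0$ be the $\rho_{d,q}$-mean of $g$ over $[1,4]^d$. Then
\[
\int_{[1,N]^d}\frac{|g-g_0|^2}{w_d(|u|)}\,d\rho_{d,q}\le C(d,q,\nu)\int_{[1,N]^d}\ell_d\,|\nabla g|^2\,d\rho_{d,q}.
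\]
\end{lemma}

\begin{proof}
The boxes $D_k$ with $2^{k+2}\le N$ and their permutations cover $[1,N]^d$, and $D_0=[1,4]^d$. By \eqref{eq:mass} and Lemma \ref{lem:chain} with $\omega_k=w_d(2^k)$, it is enough to prove that, for $R=2^k$,
\begin{equation}\label{eq:box}
\inf_c\int_{D_k}|g-c|^2\,d\rho_{d,q}\lesssim w_d(R)\int_{D_k}\ell_d\,|\nabla g|^2\,d\rho_{d,q}.
\end{equation}
For $d=1$ this is the Poincar\'e inequality on an interval. Let $d\ge2$, and assume the lemma in dimension $d-1$.

Write $m=(d-1)\nu$ and $\ell'=\ell_{d-1}$, and let $\rho'$ be the restriction of $\rho_{d-1,0}$ to $[1,4R]^{d-1}$. For a $C^1$ function $h$ on this cube, put $\mathcal E(h)=\int\ell'|\nabla h|^2d\rho'$. For $0\le j\le k$, let $c_j$ be the $\rho'$-mean of $h$ over $C_j=[2^j,2^{j+2}]^{d-1}$. The induction hypothesis and $w_{d-1}(4R)\lesssim w_d(R)$ give
\begin{equation}\label{eq:cross}
\int|h-c_0|^2\,d\rho'\lesssim w_d(R)\,\mathcal E(h).
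\end{equation}

On $C_j$ the density of $\rho'$ is comparable to a constant and $\ell'\asymp2^j$. Moreover $\rho'(C_j)\asymp2^{-jm}$, and $\rho'(C_j\cap C_{j+1})\asymp2^{-jm}$ for $j<k$. The Poincar\'e inequality on a cube gives $\int_{C_j}|h-c_j|^2d\rho'\lesssim2^j\mathcal E(h)$. Therefore $|c_{j+1}-c_j|^2\lesssim2^{j(1+m)}\mathcal E(h)$, and summing a geometric series gives $|c_j-c_0|^2\lesssim2^{j(1+m)}\mathcal E(h)$. By Jensen's inequality,
\[
2^{j(1-m)}c_0^2\lesssim2^{j(1-m)}c_j^2+4^j\mathcal E(h)\lesssim\int_{C_j}\ell'h^2\,d\rho'+4^j\mathcal E(h).
\]
Since $\sum_{j\le k}2^{j(1-m)}\asymp L_d(R)$, summation over $j$ yields
\[
L_d(R)\,c_0^2\lesssim\int\ell'h^2\,d\rho'+R^2\mathcal E(h).
\]
Together with \eqref{eq:cross}, this shows that
\begin{equation}\label{eq:along}
\int h^2\,d\rho'\lesssim w_d(R)\Big(\mathcal E(h)+R^{-2}\int\ell'h^2\,d\rho'\Big).
\end{equation}

Let $G(v)$ be the average of $g(y,v)$ over $y\in[R,4R]$. Apply \eqref{eq:cross} to $h=G$ and \eqref{eq:along} to $h=g(y,\cdot)-G$, and integrate both over $y$. By Jensen's inequality, $\mathcal E(G)$ is at most the average of $\mathcal E(g(y,\cdot))$. By the Poincar\'e inequality on an interval,
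\[
R^{-2}\int_R^{4R}|g(y,v)-G(v)|^2\,dy\lesssim\int_R^{4R}|\partial_yg(y,v)|^2\,dy
\]
for each $v$. In view of \eqref{eq:product}, we obtain \eqref{eq:box}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Write $r_j(x)=a_j\cdot x-b_j$ and $u_j=1+|r_j|$. We verify the hypotheses of Theorem \ref{thm:general} with $\ell=\min_ju_j$ and $w=w_d$.

The function $\ell$ is Lipschitz, and $|\nabla^kU|\lesssim\sum_ju_j^{-k}$ for $k=1,2$. This gives Assumption \ref{as:local}(a).

Up to an additive constant, $U$ is a multiple of $\log p$, where $p=\prod_j(\nu+r_j^2)$. Suppose that Assumption \ref{as:local}(b) fails for some $\epsilon$ and $\sigma$. Then there are points $x_k$ for which the polynomials
\[
p_k(s)=p(x_k+s\ell(x_k)\sigma)/p(x_k)
\]
tend to $1$ uniformly on $[0,\epsilon]$. Their degrees are bounded, so they tend to $1$ uniformly on compact subsets of $\mathbb C$. But if $j$ attains the minimum in $\ell(x_k)$, then $p_k$ vanishes at
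\[
s=\frac{\mathrm i\sqrt\nu-r_j(x_k)}{\ell(x_k)\,a_j\cdot\sigma}.
\]
By Assumption \ref{as:design} these points stay bounded, which is a contradiction.

To verify Assumption \ref{as:global}, we compare $\pi$ with a mixture of model measures. Let $q=(n-d)(1+\nu)$, so that $\kappa=\nu+q$. For each $J\subset\{1,\dots,n\}$ of size $d$, set
\[
\pi_J(x)=\langle x\rangle^{-q}\prod_{j\in J}u_j^{-1-\nu},\qquad \ell_J=\min_{j\in J}u_j.
\]
By linear independence, $\max_{j\in J}u_j\asymp\langle x\rangle$. Also
\[
\pi\asymp\pi_J\prod_{j\notin J}(\langle x\rangle/u_j)^{1+\nu},
\]
and each factor of the product is bounded below. So $\pi\gtrsim\pi_J$. If $\ell\ne\ell_J$, then $\ell=u_j$ for some $j\notin J$, and $\pi/\pi_J\gtrsim\langle x\rangle/\ell\gtrsim\ell_J/\ell$. So $\ell\pi\gtrsim\ell_J\pi_J$ in all cases. Conversely, if $J$ indexes the $d$ smallest of the $u_j(x)$, then $\pi(x)\asymp\pi_J(x)$ and $\ell(x)=\ell_J(x)$. We have shown that
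\begin{equation}\label{eq:mixture}
\pi\asymp\sum_J\pi_J,\qquad \ell\,\pi\asymp\sum_J\ell_J\,\pi_J.
\end{equation}

For each $J$, the signs of $(r_j)_{j\in J}$ divide $\R^d$ into $2^d$ regions. On each region, $x\mapsto(u_j)_{j\in J}$ is an affine bijection onto $[1,\infty)^d$. It carries $\ell_J$ to $\ell_d$, and $\pi_J(x)\,dx$ to a measure comparable to $\rho_{d,q}$. Parts (a) and (b) of Assumption \ref{as:global} now follow from \eqref{eq:mass} and \eqref{eq:mixture}.

For part (c), apply Lemma \ref{lem:ridge} on each region $O$ and let $N\to\infty$. By \eqref{eq:mixture},
\[
\int_O\frac{|g-c_{J,O}|^2}{w_d(\langle x\rangle)}\,\pi_J\,dx\lesssim\int\ell\,|\nabla g|^2\,d\pi.
\]
Here $c_{J,O}$ is the mean of $g$ under a fixed bounded probability density of compact support. Take a cube containing all these supports. By the Poincar\'e inequality on this cube, any two of the $c_{J,O}$ differ by at most a constant times $(\int\ell|\nabla g|^2d\pi)^{1/2}$. Summing over $J$ and $O$ gives (c).

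It remains to invert $w_d$. For $R\ge2$, the function $w_d(R)$ is of order $R^{1+m}$, $R^2/\log R$ or $R^2$ according as $m<1$, $m=1$ or $m>1$. Correspondingly, $R_t$ is of order $t^{1/(1+m)}$, $(t\log t)^{1/2}$ or $t^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rot}]
The target is \eqref{eq:reg} with $n=d=2$, $b_1=b_2=0$, $a_1=(\cos\alpha,\sin\alpha)$ and $a_2=(-\sin\alpha,\cos\alpha)$. If $\alpha$ is not a multiple of $45^\circ$, then Assumption \ref{as:design} holds and Theorem \ref{thm:reg} applies with $\kappa=m=\nu$.

If $\alpha$ is a multiple of $90^\circ$, the process is a pair of independent one-dimensional Zig-Zag processes. Its distance to equilibrium lies between the maximum and the sum of theirs. Each of these is of order $t^{-\nu}$, by Theorem \ref{thm:reg} with $n=d=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ell}]
Take $\ell(x)=\langle x\rangle$, $w(R)=R$ and $\kappa=\nu$. Assumptions \ref{as:local}(a), \ref{as:global}(a) and \ref{as:global}(b) are immediate.

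Let $p(x)=\nu+x^{\top}Ax$. The quadratic $s\mapsto p(x+s\ell(x)\sigma)$ has conjugate roots of squared modulus $p(x)/(\ell(x)^2\sigma^{\top}A\sigma)$, which is bounded. Assumption \ref{as:local}(b) follows as in the proof of Theorem \ref{thm:reg}.

Assumption \ref{as:global}(c) is a known weighted inequality for Cauchy measures (see \cite{CGGR}). It also follows from Lemma \ref{lem:chain} with $\omega_k=2^k$, $D_0=[-4,4]^d$ and
\[
D_k=[2^k,2^{k+2}]\times[-2^{k+2},2^{k+2}]^{d-1},\qquad k\ge1.
\]
Indeed, $\pi$ is comparable to a constant on $D_k$, so the Poincar\'e inequality on a box gives $\varepsilon_k\lesssim2^k\int_{D_k}\ell|\nabla g|^2d\pi$. The images of these boxes under permutations and sign changes of the coordinates cover $\R^d$ with bounded overlap.
\end{proof}

\section{Discussion}

On the one-dimensional Student distribution the Langevin diffusion has polynomial order $\nu/2$ \cite{BM,FR}. Since it commutes with rotations, it has the same order on every rotation of $d$ independent Student variables. By Theorem \ref{thm:reg}, after a generic rotation the Zig-Zag process has the higher order exactly when $(d-1)\nu<1$. For two rotated Cauchy variables its rate is $(t\log t)^{-1/2}$, against $t^{-1}$ before the rotation. When $n=d$, undoing the linear map exactly restores the order $\nu$. An approximate preconditioner will typically not do so, because Assumption \ref{as:design} still holds after Lebesgue almost every linear change of variables.

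The exponents have a simple heuristic explanation. Far from the origin, the mass of \eqref{eq:reg} lies near the lines on which $d-1$ residuals vanish. Across such a line these residuals behave like independent Student variables. Any one of them being small makes all the coordinates switch quickly, so the mean free path exceeds $s$ with probability about $s^{-m}$. Its average at distance $R$ is then about $L_d(R)$, and covering that distance takes time $R^2/L_d(R)$. For $m>1$ this is the diffusive scale. For $m<1$ the average is dominated by rare runs whose length is comparable to $R$.

It was conjectured in \cite{VR} that the doubled order comes from the momentum, which keeps the process from turning before it reaches the mode. Our results refine this explanation. Theorem \ref{thm:ell} allows refresh rates $C/\langle x\rangle$ with any constant $C$, so the process may turn many times on its way back and still have order $\nu$. In our examples the doubling occurs when the mean free path, averaged over the tail, is proportional to the distance from the mode.

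Two matters are not settled here. Our constants come from a compactness argument, so we do not estimate the time at which the slower rate sets in after a small rotation. Also, apart from exact products, we do not treat designs with $a_j\cdot\sigma=0$ for some $\sigma\in\Sigma$. These include the rotation through $45^\circ$, where the process can run parallel to a ridge and which is exceptional in \cite{BKR} as well.

\end{document}
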